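# Weak Identification and Estimation of Peer Effects When No Spatial Lag Is Excluded

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumental variable estimates of endogenous peer effects assume that the characteristics of distant peers have no direct effect. This paper drops that restriction. Contextual effects of every order are allowed, with geometric decay rate $r$. The endogenous effect $\lambda$ is not identified if $|\lambda|<r$. If $|\lambda|>r$, I determine the minimax estimation error, up to constants, for every undirected network and every sample size. It is an explicit product with one factor for each distinct eigenvalue of the network. A closed-form regularized estimator attains it, as does a confidence interval that is valid at any identification strength. On lattices and random regular networks the rate is $n^{-\omega/2+o(1)}$, where $\omega$ is a harmonic measure of the spectrum. Group size variation never gives a polynomial rate. A data-driven estimator adapts to unknown $r$. For randomized treatments, I also obtain the minimax rate when contextual effects are heterogeneous and nonlinear.

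## 1 Introduction

This paper studies how precisely an endogenous peer effect can be estimated when none of the usual network instruments is valid. Manski (1993) showed that endogenous and contextual effects cannot be separated in the linear-in-means model. Lee (2007) restores identification through variation in group size, and Bramoullé, Djebbari and Fortin (2009) restore it through friends of friends. Both strategies exclude the spatial lags $W^2X,W^3X,\dots$ from the outcome equation.

Tchuente (2019) ties these strategies to the number of distinct eigenvalues of $W$. He argues that identification is weak when the eigenvalues nearly coincide, and he regularizes the infinite list of spatial lags, following Carrasco (2012). His application also recalls the objection of Gibbons and Overman (2012) that the exclusion restriction is hard to defend. The two difficulties interact, because the more credible distant lags are also the weaker instruments. This leaves open whether anything can be learned when no lag is excluded, and how nearly equal eigenvalues should be counted.

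I answer both questions. Every lag $W^kX$ enters the outcome equation, with an unknown coefficient of order at most $r^k$. For $|\lambda|>r$, the smallest attainable root mean squared error has the order of

$$
\mathcal E(\lambda)=\prod_j\left|\frac{r(1-\lambda\tau_j)}{\lambda-r^2\tau_j}\right|^{p_j}. \tag{1}
$$

The product runs over the distinct eigenvalues $\tau_j$. The weight $p_j\in[0,1)$ is the leverage of $\tau_j$ in a ridge regression on all the spatial lags. Each ratio in (1) is less than one in absolute value, so each eigenvalue that the data resolve reduces the error by a known factor. The constants in the upper and lower bounds do not depend on the network, the regressor or the sample size.

The formula ranks the identification strategies. Every connected network of bounded degree gives a polynomial rate. Expanders of growing degree permit consistent estimation exactly when their degree is $n^{o(1)}$. Group size variation gives at best $n^{-c/\log\log n}$, and it gives no consistency if group sizes are bounded.

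The recent literature on weak identification in networks keeps the exclusion restriction. It includes lower bounds (Hayes and Levin, 2024), rates for two-stage least squares (Wang and Jadbabaie, 2025) and weak-instrument-robust inference (Canen and Chadha, 2026). Kwok (2019) studies identification with finitely many higher-order effects. Leung (2022) allows decaying interference of unbounded range, but does not separate endogenous from contextual effects. I know of no earlier minimax result for $\lambda$ when every lag is an invalid instrument.

Several tools come from elsewhere. Bounded violations of instrument validity are studied by Conley, Hansen and Rossi (2012) and Armstrong and Kolesár (2021). The reduction of minimax risk to a modulus of continuity follows Donoho (1994). Armstrong, Kolesár and Kwon (2020) use regularized residuals as instruments. The modulus here is a problem of analytic continuation, for which power laws, the role of harmonic measure and implicit operator formulas are known (Demanet and Townsend, 2019; Trefethen, 2020; Grabovsky and Hovsepyan, 2020; Hovsepyan, 2021). The main new technical step is the explicit evaluation (1), uniformly over all spectra and multiplicities.

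Section 2 sets out the model. Section 3 gives the main result, its consequences for particular networks, and the estimator. Section 4 selects the regularization from the data. Section 5 treats heterogeneous and nonlinear contextual effects, and Section 6 concludes. Proofs are in the appendices.

## 2 The Model

The outcomes of $n$ individuals satisfy

$$
Y=\lambda WY+\beta(W)X+\iota\gamma+u,\qquad \beta(z)=\sum_{k\ge0}\beta_kz^k,\qquad |\lambda|<1. \tag{2}
$$

The sociomatrix $W$ is known, $X\in\mathbb R^n$ is a characteristic, and $\iota$ is a matrix of group indicators. The fixed effects $\gamma$ are unrestricted and may depend on $X$. The standard model sets $\beta_k=0$ for $k\ge2$.

**Assumption 1.** $W$ is symmetric, $\|W\|\le1$, and $W$ maps the column space of $\iota$ into itself.

This covers a row-normalized undirected network $D_0^{-1}A_0$ with positive degree matrix $D_0$. One multiplies (2) by $D_0^{1/2}$ and applies the assumptions to the rescaled variables.

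**Assumption 2.** $E(u\mid X)=0$ and $\operatorname{Var}(u\mid X)\le\sigma^2I$.

The form of heteroskedasticity and of correlated effects is thus left free. The lower bounds below use this freedom.

**Assumption 3.** For some $r\in(0,1)$, $\ \|\beta\|_r^2:=\sum_k\beta_k^2r^{-2k}\le B^2$.

Infinitely many lags arise easily. News of a treatment may pass from friend to friend whatever their outcomes are. Or the error may have the usual form $(I-\rho W)^{-1}\varepsilon$ with $E(\varepsilon\mid X)=\delta X$. Then $\beta_k=\delta\rho^k$ for all $k\ge2$, and Assumption 3 holds for any $r>|\rho|$ and a suitable $B$.

Fix $r<\lambda_0<\lambda_1<1$ and let $\Lambda=\{\lambda:\lambda_0\le|\lambda|\le\lambda_1\}$. Unless stated otherwise, expectations are conditional on $X$, and $c,C$ are positive constants that depend only on $(r,\lambda_0,\lambda_1)$.

## 3 Identification and Estimation without Excluded Instruments

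### 3.1 Identification and the Effective Number of Eigenvalues

Feedback that dies out faster than the contextual effects cannot be told apart from them.

**Proposition 1.** *Suppose that $|\lambda|<r$ and that Assumptions 1–3 hold with $\sigma/2$ and $B/2$ in place of $\sigma$ and $B$. For every $\lambda^\dagger$ with $|\lambda^\dagger-\lambda|\le r-|\lambda|$, the same $Y$ satisfies (2) and Assumptions 1–3 with endogenous effect $\lambda^\dagger$.*

When $|\lambda|>r$, the reduced-form response $\beta(z)/(1-\lambda z)$ has a pole at $1/\lambda$, inside the disc on which $\beta$ is analytic. The pole is present if $\beta(1/\lambda)\ne0$. In the standard model this is the condition $\lambda\beta_0+\beta_1\neq0$ of Bramoullé, Djebbari and Fortin (2009). The data reveal the response only at the eigenvalues of $W$, and only with noise.

Let $J$ be the orthogonal projection that removes $\iota$. It commutes with $W$. Let $\tau_1,\dots,\tau_\varrho$ be the distinct eigenvalues of $W$ on the range of $J$, with eigenprojections $E_j$ and multiplicities $m_j$. Define

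$$
Q=J[X,\ rWX,\ r^2W^2X,\dots],\qquad \alpha=\sigma^2/B^2,\qquad P^\alpha=QQ'(QQ'+\alpha I)^{-1},
$$

$$
p_j=\operatorname{tr}(E_jP^\alpha),\qquad N=\sum_jp_j=\operatorname{tr}P^\alpha .
$$

These are the weights in (1). As $\alpha\to0$, $p_j\to1$ whenever $E_jX\ne0$. I therefore call $N$ the *effective number of distinct eigenvalues*. The next proposition is the main result.

**Proposition 2.** *Under Assumptions 1–3, the following hold for every $n$, $W$ and $X$.*

*(i) The estimator $\hat\lambda$ of Section 3.3 satisfies, for all $\lambda\in\Lambda$,*

$$
E(\hat\lambda-\lambda)^2\le C\,\frac{B^2\,\mathcal E(\lambda)^2}{\beta(1/\lambda)^2}.
$$

*(ii) For each $\lambda\in\Lambda$ and each $\beta$ with $\|\beta\|_r\le B/2$, there is a second parameter point with $\lambda^\dagger\in\Lambda$ and $\|\beta^\dagger\|_r\le B$ such that, with suitable Gaussian errors, every estimator has mean squared error at least*

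$$
c\,\min\left\{1,\ \frac{B^2\,\mathcal E(\lambda)^2}{\beta(1/\lambda)^2}\right\}
$$

*at one of the two points.*

*(iii) Let $\Theta$ contain all models with $\lambda\in\Lambda$ and $|\beta(1/\lambda)|\ge B/4$. Then*

$$
c\max_{\lambda\in\Lambda}\mathcal E(\lambda)^2\ \le\ \inf_{\bar\lambda}\ \sup_\Theta E(\bar\lambda-\lambda)^2\ \le\ C\max_{\lambda\in\Lambda}\mathcal E(\lambda)^2,
$$

*where the infimum is over all estimators.*

A rank condition follows. Let $\Delta_k$ be the distance from $JW^kX$ to the span of $JX,\dots,JW^{k-1}X$.

**Proposition 3.** *For $\lambda\in\Lambda$, $\ e^{-CN}\le\mathcal E(\lambda)\le e^{-cN}$. Along any sequence of networks and regressors, with $\sigma$ and $B$ fixed, the following are equivalent: (a) $\lambda$ can be estimated consistently, uniformly over $\Theta$; (b) $N\to\infty$; (c) $\Delta_k\to\infty$ for every $k$.*

In particular, a growing sample of unweighted networks of bounded size is not enough, because it contains only boundedly many distinct eigenvalues.

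### 3.2 Weak Identification in Particular Networks

When the characteristic is random, the rate depends on the spectrum alone. In this subsection $\sigma$, $B$, $r$ and $\lambda\in\Lambda$ are fixed.

**Assumption 4.** The $X_i$ are independent, $JE(X)=0$, $\operatorname{Var}X_i\ge1$ and $E(X_i-EX_i)^4\le M_4$.

The weights $p_j$ depend on $X$ only through the numbers $\|E_jX\|^2$. Let $\bar{\mathcal E}$ and $\bar N$ be obtained by replacing these numbers with the multiplicities $m_j$.

**Proposition 4.** *Under Assumptions 1 and 4, the ratio $\mathcal E(\lambda)/\bar{\mathcal E}(\lambda)$ and its reciprocal have second moments that are bounded uniformly over networks.*

**Proposition 5.** *Let Assumption 1 hold and let $n\to\infty$.*

*(a) Interval spectrum. Let $\mathcal S\subset[-1,1]$ be a closed interval of positive length. Counting multiplicities, suppose that every subinterval of $\mathcal S$ of length $(\log n)^{-3}$ contains $n^{1-o(1)}$ eigenvalues, uniformly. Suppose also that, for each $\epsilon>0$, at most $n^{o(1)}$ eigenvalues are farther than $\epsilon$ from $\mathcal S$. Then*

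$$
\bar{\mathcal E}(\lambda)=n^{-\omega/2+o(1)},
$$

*where $\omega$ is the probability that planar Brownian motion started at $1/\lambda$ hits $\mathcal S$ before the circle $|z|=1/r$.*

*(b) Connected networks. Suppose that the network is connected, $W\iota=\iota$, and each row of $W$ has at most $d$ nonzero entries, all at least $1/d$, where $d\ge2$. Then*

$$
\bar N\ge\frac{\log n}{2\log((1+1/r)d)}-1-8\alpha .
$$

*(c) Expanders of growing degree. Let $W$ be the row-normalized matrix of a $d$-regular graph with $d\to\infty$, and let $\iota$ be the vector of ones. If $\max_j|\tau_j|=O(d^{-1/2})$, then*

$$
\log\frac1{\bar{\mathcal E}(\lambda)}=(1+o(1))\,\frac{\log n}{\log d}\,\log\frac{|\lambda|}r+O(1).
$$

*(d) Group interactions. Suppose that each individual gives equal weight to all other members of the group, as in Lee (2007). For any group sizes,*

$$
\log\frac1{\bar{\mathcal E}(\lambda)}\le(1+o(1))\,\frac{\log n}{2\log\log n}\,\log\frac{|\lambda|}r .
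$$

*Equality holds if every size from $2$ to $\log n/\log\log n$ occurs in $n^{1-o(1)}$ groups, uniformly.*

Part (a) applies to periodic lattices of any fixed dimension $D$, with $\mathcal S=[-1,1]$. Their eigenvalues are averages of $D$ cosines, so an interval of length $(\log n)^{-3}$ contains at least a constant multiple of $n(\log n)^{-3D}$ of them.

It also applies to random $d$-regular graphs with fixed $d\ge3$. Huang and Yau (2024) show that, with probability tending to one, all nontrivial eigenvalues are within a negative power of $n$ of the corresponding Kesten–McKay quantiles. The Kesten–McKay density is positive inside its support and has square-root edges. Hence (a) holds with $\mathcal S=[-2\sqrt{d-1}/d,\,2\sqrt{d-1}/d]$. This interval shrinks as $d$ rises, so more friends lower the exponent of the rate.

In part (c), $\log n/\log d$ is roughly the number of degrees of separation. Each additional degree multiplies the error by about $r/|\lambda|$.

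### 3.3 Estimation and Inference Using Regularization

Choose points $\ell_1,\dots,\ell_q\in\Lambda$ so that every point of $\Lambda$ is within $\epsilon_0$ of one of them. The mesh $\epsilon_0$ is given in Lemma 3. It depends only on $(r,\lambda_0,\lambda_1)$, and so does $q$. Put

$$
v_\ell=J(I-\ell W)^{-1}X,\qquad V=[v_{\ell_1},\dots,v_{\ell_q}],\qquad Z=(I-P^\alpha)V,\qquad \Pi=\alpha^{-1}Z(V'Z)^{-}Z' .
$$

The estimator is

$$
\hat\lambda=\frac{(WY)'\Pi Y}{(WY)'\Pi WY}, \tag{3}
$$

truncated to $[-1,1]$ and set to zero if the denominator vanishes.

Regularized two-stage least squares keeps the fitted values from a regression on the spatial lags. The instruments $Z$ are instead the residuals. They are the part of the equilibrium response that fast-decaying contextual effects cannot imitate.

For $\eta\in(0,1/4]$, define the interval

$$
\mathcal C=\{\ell\in[-1,1]:\ (Y-\ell WY)'\Pi(Y-\ell WY)\le(1+q)B^2/\eta\}.
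$$

**Proposition 6.** *Under Assumptions 1–3, $\mathcal C$ covers $\lambda$ with probability at least $1-\eta$ for every $|\lambda|<1$, including unidentified values. For $\lambda\in\Lambda$, its expected squared length is at most $C\eta^{-1}B^2\mathcal E(\lambda)^2/\beta(1/\lambda)^2$. At the first point of Proposition 2(ii), any interval with this coverage has expected squared length at least the lower bound given there.*

## 4 Data-Driven Selection of the Regularization

The estimator (3) uses $r$ and $\alpha$. The following procedure uses neither. It selects the fastest decay that is compatible with the data.

Let $k_n=\lceil(\log n)^2\rceil$, and let $P_n$ project on the span of $JX,\dots,JW^{k_n}X$. For $s\in\{1/n,2/n,\dots,1\}$, call a pair $(\ell,b)$ *feasible* if $|\ell|\le1$, $b$ is a polynomial of degree at most $k_n$, and

$$
\|b\|_s\le k_n,\qquad \|P_n(Y-\ell WY-b(W)X)\|\le k_n .
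$$

These constraints are convex. Take the smallest $s$ that admits a feasible pair, and let $\tilde\lambda$ be the smallest $\ell$ among its feasible pairs. Set $\tilde\lambda=0$ if there is none.

**Proposition 7.** *Let Assumptions 1 and 2 hold, with $\|JX\|\le n$ and $(\lambda,\beta,\sigma)$ fixed. Let $r$ be any number in $(0,|\lambda|)$ with $\|\beta\|_r<\infty$, and suppose that $\beta(1/\lambda)\ne0$. Then*

$$
\tilde\lambda-\lambda=O_p\big((\log n)^2\,\mathcal E(\lambda)\big),
$$

*where $\mathcal E$ is computed with this $r$ and any fixed $\alpha$.*

Under Assumption 4, one estimator therefore attains all the exponents of Proposition 5(a). If $\lambda\neq0$ and $\beta$ is a polynomial of unknown degree, every small $r$ is allowed. Since $\omega\to1$ as $r\to0$, the error is then $O_p(n^{-1/2+\epsilon})$ for all $\epsilon>0$. On these networks, dropping an exclusion restriction that happens to be true costs nothing in the exponent.

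## 5 Heterogeneous and Nonlinear Contextual Effects

Estimation without excluded instruments does not depend on contextual effects being a power series in $W$. Suppose that $X$ is a randomized treatment, uniform on $\{-1,1\}^n$, and that

$$
Y=\lambda WY+f(X)+\iota\gamma+u,\qquad \lambda\in[\lambda_0,\lambda_1], \tag{4}
$$

where $\iota$ is the vector of ones and $f$ is unknown. The network may be directed, and expectations are now unconditional. Write $G_s=(I-sW)^{-1}$. Let $\partial_jf_i$ be half the change in $f_i$ when $X_j$ moves from $-1$ to $1$.

**Assumption 5.** $W$ is nonnegative, $W\iota=\iota$ and $\|G_{\lambda_1}\|\le M$. Also $Ef(X)=0$ and $|\partial_jf_i(x)|\le B(G_r)_{ij}$ for all $i,j,x$. The average effects $\Xi_{ij}=E\,\partial_jf_i(X)$ are nonnegative, and $\Xi_{ii}\ge B/4$.

Each treatment may thus affect every outcome it can reach, with pair-specific effects and arbitrary interactions. Taking positive parts entrywise, define

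$$
\delta_n=\max\{\delta\in[0,1]:\ \|(\delta G_{\lambda_0}-G_r)_+\|_F\le1\},\qquad A=(\delta_nG_{\lambda_0}-G_r)_+ .
$$

**Proposition 8.** *Under Assumptions 2 and 5, the minimax mean squared error for $\lambda$ in (4) lies between $c\delta_n^2$ and $C\delta_n^2$ for every network. The upper bound is attained by $(JAX)'Y/(JAX)'WY$, truncated to $[0,1]$ and set to zero if undefined. The constants depend only on $(r,\lambda_0,\lambda_1,M,B,\sigma)$.*

Consider a strongly connected network with at most $d\ge2$ links per row, each of weight at least $1/d$. Let $k=\lfloor\log n/(2\log(d/r))\rfloor$. Since $d^k\le n$, at least $n$ ordered pairs are at distance $k$. On these pairs $G_{\lambda_0}\ge(\lambda_0/r)^kG_r$ and $G_r\ge(r/d)^k$. Hence $\delta_n\le2(r/\lambda_0)^k$, which is again a polynomial rate for bounded $d$.

## 6 Conclusion

Endogenous peer effects can be estimated without excluding any spatial lag, provided that direct influence decays faster than equilibrium feedback and the spectrum is rich enough. The minimax error is the product (1), which falls exponentially in the effective number of distinct eigenvalues. Large sparse connected networks are therefore much more informative than collections of fully connected groups.

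The decay condition is itself an identifying restriction, and Proposition 1 shows that it cannot be dropped. The analysis takes the network as known and exogenous, and it uses one characteristic. It does not give sharp constants or treat the boundary $|\lambda|=r$.

## A Appendix: Notation

Put $R=1/r$. Let $\mathcal H$ be the Hilbert space of real power series with norm $\|\cdot\|_r$. This is the $L^2$ norm for the uniform distribution on $|z|=R$. Multiplication by $z$ has norm $R$, and

$$
|h(z)|^2\le\|h\|_r^2/(1-r^2|z|^2)\qquad\text{for }|z|<R .
$$

In the coordinates $\theta_k=h_kr^{-k}$, we have $\|h\|_r=\|\theta\|$ and $Jh(W)X=Q\theta$. Let $x_j=\|E_jX\|$, $\Gamma=Q'Q/\alpha$, and

$$
[h]^2=\|h\|_r^2+\alpha^{-1}\sum_jx_j^2h(\tau_j)^2=\theta'(I+\Gamma)\theta,\qquad K(\lambda)=\max_{[h]\le1}h(1/\lambda)^2 .
$$

For $y\in\mathbb R^n$, the ridge regression identity gives

$$
\|y\|_*^2:=y'(QQ'+\alpha I)^{-1}y=\min_{g\in\mathcal H}\left\{\alpha^{-1}\|y-Jg(W)X\|^2+\|g\|_r^2\right\}. \tag{5}
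$$

Write $|y|_\Pi=(y'\Pi y)^{1/2}$. Since $I-P^\alpha=\alpha(QQ'+\alpha I)^{-1}$, this is the $*$-norm of the $*$-orthogonal projection of $y$ on the columns of $V$. Thus $|y|_\Pi=|Jy|_\Pi\le\|Jy\|_*$ and $\operatorname{tr}\Pi\le q/\alpha$.

The Frobenius inner product is $\langle\cdot,\cdot\rangle$.

## B Appendix: Lemmas

The determinants in Lemma 1 have the Cauchy form familiar from reflectionless potentials (Kay and Moses, 1956). The lemma is an analogue of the boundedness of those potentials.

**Lemma 1.** *Let $t_i\in[-r,r]$ and $a_i\in\mathbb R$. Put $L_{ij}=a_ia_j/(1-t_it_j)$ and $P=L(I+L)^{-1}$. Let $\Phi=\operatorname{diag}(\phi(t_i))$, where $\phi$ is $M$-Lipschitz and $|\phi|\le M$. Then, with $\bar\psi=(1+r)/(1-r)$,*

$$
0\le\log\frac{\det(I+e^\Phi Le^\Phi)}{\det(I+L)}-2\operatorname{tr}(\Phi P)\le\tfrac52M^2\bar\psi^2 .
$$

**Proof of Lemma 1.** The matrix $L$ is positive semidefinite. Let $U=I-P=(I+L)^{-1}$ and $\Psi=\operatorname{diag}(\psi_i)$, where $\psi_i=(1+t_i)/(1-t_i)\in[1/\bar\psi,\bar\psi]$. Since

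$$
\psi_i+\psi_j=\frac{2(1-t_it_j)}{(1-t_i)(1-t_j)},
$$

we have $\Psi L+L\Psi=ee'$ with $e_i=\sqrt2a_i/(1-t_i)$. Multiply by $U$ on both sides and put $y=Ue$. As $U+P=I$,

$$
yy'=U\Psi P+P\Psi U=\tfrac12\Psi-\tfrac12(U-P)\Psi(U-P)\le\tfrac12\Psi .
$$

The left side has rank at most one, so $\|y\|^2\le\bar\psi/2$. Taking traces gives $2\operatorname{tr}(\Psi PU)=\|y\|^2$. Multiplying by $\Psi$ first gives $2\operatorname{tr}(\Psi P\Psi U)=y'\Psi y$. Because $PU\ge0$,

$$
\operatorname{tr}(PU)\le\bar\psi^2/4,\qquad\operatorname{tr}(\Psi P\Psi U)\le\bar\psi^2/4 .
$$

Off the diagonal, $U_{ij}=-P_{ij}$. So for every diagonal matrix $H$,

$$
\operatorname{tr}(HPHU)=\operatorname{tr}(H^2PU)+\tfrac12\sum_{i,j}(H_{ii}-H_{jj})^2P_{ij}^2,
$$

and both terms are nonnegative. Compare $H=\Phi$ with $H=\Psi$, using $|t_i-t_j|\le2|\psi_i-\psi_j|$. This gives

$$
0\le\operatorname{tr}(\Phi P\Phi U)\le\tfrac54M^2\bar\psi^2 . \tag{6}
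$$

The matrix $L_s=e^{s\Phi}Le^{s\Phi}$ has the same form as $L$, with different $a_i$. Hence (6) holds for the corresponding $P_s$ and $U_s$. For $F(s)=\log\det(I+L_s)$, differentiation gives

$$
F'(s)=2\operatorname{tr}(\Phi P_s),\qquad \frac{dP_s}{ds}=U_s\Phi P_s+P_s\Phi U_s,\qquad F''(s)=4\operatorname{tr}(\Phi P_s\Phi U_s).
$$

Taylor's theorem on $[0,1]$ completes the proof. ∎

**Lemma 2.** *For $\lambda\in\Lambda$, $\ \mathcal E(\lambda)^2\le K(\lambda)\le C\mathcal E(\lambda)^2$.*

**Proof of Lemma 2.** Discard the eigenvalues with $x_j=0$, which have $p_j=0$. In the orthonormal system $E_jX/x_j$, the operator $QQ'/\alpha$ has the matrix $L$ of Lemma 1, with $a_j=x_j/\sqrt\alpha$ and $t_j=r\tau_j$. It vanishes on the orthogonal complement. Hence $p_j=P_{jj}$.

Put $w=r/\lambda$, $\kappa=1/(1-w^2)$ and $\mathbf w=(1,w,w^2,\dots)'$. Then $h(1/\lambda)=\theta'\mathbf w$, and the Woodbury identity gives

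$$
K(\lambda)=\mathbf w'(I+\Gamma)^{-1}\mathbf w=\kappa-l'(I+L)^{-1}l,\qquad l_j=\frac{a_j}{1-wt_j}.
$$

By the matrix determinant lemma, $K(\lambda)=\kappa\det(I+L-ll'/\kappa)/\det(I+L)$. Now use the classical identity for the Szegő kernel (see, for example, Peres and Virág, 2005):

$$
\frac1{1-st}-\frac{1-w^2}{(1-ws)(1-wt)}=\frac{b(s)b(t)}{1-st},\qquad b(t)=\frac{w-t}{1-wt}.
$$

Since $r<r/\lambda_1\le|w|\le r/\lambda_0<1$, the function $b$ has constant sign on $[-r,r]$. There $\phi=\log|b|$ is $C$-Lipschitz and

$$
-C\le\phi\le-c. \tag{7}
$$

Thus $L-ll'/\kappa=e^\Phi Le^\Phi$. Finally $b(r\tau)=r(1-\lambda\tau)/(\lambda-r^2\tau)$, so $\operatorname{tr}(\Phi P)=\log\mathcal E(\lambda)$. Apply Lemma 1 and use $1\le\kappa\le C$. ∎

**Lemma 3.** *For $\ell\in\Lambda$, let $D_\ell h(z)=(h(z)-h(1/\ell))/(1-\ell z)$. For all $\lambda,\ell\in\Lambda$:*

*(i) $\|D_\ell\|\le C$ and $\|D_\ell-D_\lambda\|\le C|\ell-\lambda|$ as operators on $\mathcal H$;*

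*(ii) $1+\|v_\lambda\|_*^2\ge c/K(\lambda)$;*

*(iii) $|v_\lambda|_\Pi\ge\|v_\lambda\|_*/2$, if the mesh $\epsilon_0$ is a sufficiently small constant.*

**Proof of Lemma 3.** (i) The backward shift $Th=(h-h(0))/z$ has norm $r$. Checking on monomials gives $D_\ell=-\sum_{k\ge1}\ell^{-k}T^k$. The claims follow from $r<\lambda_0$ and $|\ell^{-k}-\lambda^{-k}|\le k\lambda_0^{-k-1}|\ell-\lambda|$.

(ii) Let $g$ attain the minimum in (5) for $y=v_\lambda$, and put $e=v_\lambda-Jg(W)X$. The function $h=1-(1-\lambda z)g$ satisfies $h(1/\lambda)=1$ and $Jh(W)X=(I-\lambda W)e$. Therefore $1/K(\lambda)\le[h]^2\le C(1+\|v_\lambda\|_*^2)$.

(iii) For the same $h$, the definition of $D_\ell$ gives

$$
h(1/\ell)\,v_\ell=(I-\ell W)^{-1}(I-\lambda W)e-J(D_\ell h)(W)X .
$$

Subtract this from the same identity at $\ell=\lambda$:

$$
v_\lambda-h(1/\ell)v_\ell=(\lambda-\ell)W(I-\ell W)^{-1}e+J\big((D_\ell-D_\lambda)h\big)(W)X .
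$$

Both operators annihilate constants, and $\|h-1\|_r\le(1+R)\|g\|_r$. By (5) and part (i), the right side has $*$-norm at most $C_2|\lambda-\ell|\,\|v_\lambda\|_*$ for a constant $C_2$. Take $\epsilon_0=1/(2C_2)$ and let $\ell$ be the grid point nearest to $\lambda$. ∎

**Lemma 4.** *For every $k\ge0$,*

$$
k-\alpha\sum_{j<k}\frac{(R+1)^{2j}}{\Delta_j^2}\ \le\ N\ \le\ k+\frac{\Delta_k^2}{\alpha(1-r^2)(R-1)^{2k}} .
$$

**Proof of Lemma 4.** $\Delta_k^2$ is the minimum of $\sum_jx_j^2\pi(\tau_j)^2$ over monic polynomials $\pi$ of degree $k$. Moving a root to the nearest point of $[-1,1]$ does not increase this sum. So there is a minimizer $\pi_k$ with all roots in $[-1,1]$. On $|z|=R$ it satisfies $(R-1)^k\le|\pi_k|\le(R+1)^k$.

For the lower bound, assume $\Delta_j>0$ for all $j<k$. The vectors $y_j=J\pi_j(W)X/\Delta_j$ are orthonormal. By (5),

$$
1-y_j'P^\alpha y_j=\alpha\|y_j\|_*^2\le\alpha(R+1)^{2j}/\Delta_j^2 .
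$$

Sum over $j<k$.

For the upper bound, $N$ is the trace of $\Gamma(I+\Gamma)^{-1}$, which is at most $I$ and at most $\Gamma$. The subspace $\pi_k\mathcal H$ has codimension $k$. Let $(\pi_kg_i)_i$ be an orthonormal basis of it. For $|\tau|\le1$, the sum $\sum_ig_i(\tau)^2$ is the squared norm of the functional $\pi_kg\mapsto g(\tau)$, so it is at most $(R-1)^{-2k}/(1-r^2)$. The trace of $\Gamma$ on this subspace is $\alpha^{-1}\sum_jx_j^2\pi_k(\tau_j)^2\sum_ig_i(\tau_j)^2$, which gives the claim. ∎

**Lemma 5.** *Let $X$ be uniform on $\{-1,1\}^n$. Let $g:\{-1,1\}^n\to\mathbb R^n$ satisfy $Eg=0$ and $|\partial_jg_i|\le H_{ij}$, and write $\partial g=(\partial_jg_i)_{ij}$. For any $n\times n$ matrix $A$, the variable $(AX)'g(X)$ has mean $\langle A,E\partial g\rangle$ and variance at most $4\|H\|^2\|A\|_F^2$.*

**Proof of Lemma 5.** The mean follows from $E(X_jg_i)=E\partial_jg_i$. For the variance, use the Poincaré inequality $\operatorname{Var}\varphi\le\sum_jE(\partial_j\varphi)^2$ and the bound $\|\partial g(x)\|\le\|H\|$. Let $A_j$ be column $j$ of $A$, and let $x^{(j)}$ be $x$ with coordinate $j$ flipped. For $\varphi(x)=(Ax)'g(x)$,

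$$
\partial_j\varphi(x)=(Ax)'\partial_jg(x)+A_j'g(x^{(j)}).
$$

The squares of the first terms sum to at most $\|H\|^2\|Ax\|^2$, whose mean is $\|H\|^2\|A\|_F^2$. The Poincaré inequality also gives $E(A_j'g)^2\le\|H\|^2\|A_j\|^2$. Combining the two bounds proves the claim. ∎

## C Appendix: Proofs of the Propositions

**Proof of Proposition 1.** Let $\delta=\lambda^\dagger-\lambda$ and $m(z)=1-\delta z/(1-\lambda z)$. This function is analytic on $|z|\le R$, and there $|m|\le1+|\delta|/(r-|\lambda|)\le2$. Multiply $(I-\lambda W)Y=\beta(W)X+\iota\gamma+u$ by $m(W)$. The result is (2) with $\lambda^\dagger$, contextual effects $m\beta$, error $m(W)u$ and new fixed effects. ∎

**Proof of Proposition 2.** Put $a=\beta(1/\lambda)/\lambda$.

(i) By (5), $|\beta(W)X|_\Pi\le B$. Also $E|u|_\Pi^2\le\sigma^2\operatorname{tr}\Pi\le qB^2$. Hence, for every $|\lambda|<1$,

$$
E|Y-\lambda WY|_\Pi^2\le(1+q)B^2. \tag{8}
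$$

For $\lambda\in\Lambda$ we have $z\beta(z)/(1-\lambda z)=a/(1-\lambda z)+D_\lambda(z\beta)$. The reduced form therefore gives

$$
JWY=av_\lambda+\zeta,\qquad\zeta=J\big(D_\lambda(z\beta)\big)(W)X+JW(I-\lambda W)^{-1}u .
$$

By Lemma 3(i) and the argument for (8), $E|\zeta|_\Pi^2\le CB^2$. Let $S=|a|\,|v_\lambda|_\Pi$. Markov's inequality gives

$$
\Pr(|WY|_\Pi<S/2)\le CB^2/S^2. \tag{9}
$$

Outside this event, the Cauchy–Schwarz inequality gives $|\hat\lambda-\lambda|\le2|Y-\lambda WY|_\Pi/S$. On the event, the error is at most $2$. Thus

$$
E(\hat\lambda-\lambda)^2\le C\min\{1,B^2/S^2\}.
$$

Now $\beta(1/\lambda)^2\le CB^2$, and $S\ge|\beta(1/\lambda)|\,\|v_\lambda\|_*/2$ by Lemma 3(iii). Lemmas 3(ii) and 2 then give

$$
\min\Big\{1,\frac{B^2}{S^2}\Big\}\le\frac{CB^2}{\beta(1/\lambda)^2(1+\|v_\lambda\|_*^2)}\le\frac{CB^2\mathcal E(\lambda)^2}{\beta(1/\lambda)^2}. \tag{10}
$$

(ii) Choose $h$ with $h(1/\lambda)=1$ and $[h]^2=1/K(\lambda)$. For a small constant $\epsilon$, let

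$$
|\delta|=\epsilon\min\{1,\ B K(\lambda)^{1/2}/|\beta(1/\lambda)|\},
$$

with the sign chosen so that $\lambda^\dagger=\lambda+\delta\in\Lambda$. Set $\beta^\dagger=\beta-\delta D_\lambda(z\beta-ah)$. Lemma 3(i) gives $\|\beta^\dagger-\beta\|_r\le C\epsilon B$, so $\|\beta^\dagger\|_r\le B$ for small $\epsilon$. The function $z\beta-ah$ vanishes at $1/\lambda$. Hence

$$
\frac{\beta^\dagger(z)}{1-\lambda^\dagger z}-\frac{\beta(z)}{1-\lambda z}=\frac{\delta a\,h(z)}{(1-\lambda z)(1-\lambda^\dagger z)} .
$$

The two means of $JY$ therefore differ in norm by at most $C|\delta a|(\alpha/K(\lambda))^{1/2}\le C\epsilon\sigma$. Choose the fixed effects so that the means of $(I-J)Y$ agree.

Let $\xi\sim\mathcal N(0,\sigma^2I/4)$, and take the errors $(I-\lambda W)\xi$ and $(I-\lambda^\dagger W)\xi$. Both satisfy Assumption 2. In both models $Y$ is Gaussian with covariance $\sigma^2I/4$. For small $\epsilon$, the total variation distance between them is at most $1/4$. Le Cam's two-point bound shows that one of the two mean squared errors is at least $3\delta^2/32$. Apply Lemma 2.

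(iii) The upper bound is (i). For the lower bound, use (ii) with $\beta\equiv B/2$ and with $\lambda$ maximizing $\mathcal E$. For small $\epsilon$, $\beta^\dagger(1/\lambda^\dagger)\ge B/2-C\epsilon B\ge B/4$. Both points then lie in $\Theta$, and $\mathcal E\le1$. ∎

**Proof of Proposition 3.** The inequalities follow from (7). The parameter is bounded, so uniform consistency is equivalent to vanishing minimax risk. Proposition 2(iii) then shows that (a) and (b) are equivalent. Lemma 4 shows that (b) and (c) are equivalent. ∎

**Proof of Proposition 4.** Expectations here are over $X$, and constants may depend on $\alpha$ and $M_4$. Let $\bar K$ be $K(\lambda)$ with $x_j^2=m_j$. Put

$$
\Gamma_0=E\Gamma,\qquad \theta_0=(I+\Gamma_0)^{-1}\mathbf w,\qquad K_0=\mathbf w'\theta_0,
$$

and let $h_0$ be the series with coordinates $\theta_0$. Since $m_j\le Ex_j^2\le M_4^{1/2}m_j$, we have $c\bar K\le K_0\le\bar K$. Also $h_0(1/\lambda)=K_0=E[h_0]^2$. Using $h_0$ as a test function gives $E(1/K(\lambda))\le1/K_0$.

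For any $\theta$, we have $\theta'\mathbf w=\theta'(I+\Gamma)\theta_0+\theta'(\Gamma_0-\Gamma)\theta_0$. Hence

$$
K(\lambda)^{1/2}\le[h_0]+\|(\Gamma-\Gamma_0)\theta_0\| .
$$

Coordinate $k$ of $\Gamma\theta_0$ is $\alpha^{-1}r^k\xi'A_k\xi$, where $\xi=X-EX$ and $A_k=JW^kh_0(W)$ is symmetric. Independence gives $\operatorname{Var}(\xi'A_k\xi)\le2M_4\|A_k\|_F^2$. Moreover $\|A_k\|_F^2\le\sum_jm_jh_0(\tau_j)^2\le\alpha K_0$. Summing over $k$ gives $EK(\lambda)\le CK_0$. Apply Lemma 2 to both $K(\lambda)$ and $\bar K$. ∎

**Proof of Proposition 5.** Take $x_j^2=m_j$ throughout. Constants may depend on all fixed quantities.

(a) Let $\varphi$ map $\{|z|<R\}\setminus\mathcal S$ conformally onto an annulus $\{\nu<|\zeta|<1\}$, with $\mathcal S$ corresponding to the inner circle. It extends across $|z|=R$ by reflection. The function $\log|\varphi|/\log\nu$ is harmonic, with boundary values $1$ on $\mathcal S$ and $0$ on the circle. Thus $\omega=\log s_0/\log\nu$, where $s_0=|\varphi(1/\lambda)|$. By Lemma 2 it suffices to show that $K(\lambda)=n^{-\omega+o(1)}$.

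For the upper bound, let $[h]\le1$. Its Taylor polynomial $\pi$ of degree $k=\lceil\log n/\log R\rceil$ differs from $h$ by $O(1/n)$ on $[-1,1]$. Markov's polynomial inequality gives $\max_{\mathcal S}|\pi'|\le Ck^2\max_{\mathcal S}|\pi|$. So for large $n$, $|\pi|$ is at least half its maximum over $\mathcal S$ on some subinterval of length $(\log n)^{-3}$. That subinterval contains $n^{1-o(1)}$ eigenvalues, while $\sum_jm_jh(\tau_j)^2\le\alpha$. Therefore $\max_{\mathcal S}|h|\le n^{-1/2+o(1)}$, uniformly in $h$.

For $s\in(s_0,1)$, we have $|h|\le C_s$ on the curve $|\varphi|=s$. The maximum principle for $\log|h|$ between this curve and $\mathcal S$ gives

$$
h(1/\lambda)^2\le n^{-\omega_s+o(1)},\qquad\omega_s=\frac{\log(s_0/s)}{\log(\nu/s)} .
$$

Let $s\uparrow1$.

For the lower bound I use the classical Faber construction. Fix $s\in(\nu,s_0)$, and let $\mathcal J$ be the Jordan curve $|\varphi|=s$, which surrounds $\mathcal S$. For $|z|<R$ define $h$ by the first integral below. Off $\mathcal J$, Cauchy's formula gives

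$$
h(z):=\frac1{2\pi i}\oint_{|\xi|=R}\frac{\varphi(\xi)^k}{\xi-z}\,d\xi=\varphi(z)^k\,\mathbf 1\{z\text{ outside }\mathcal J\}+\frac1{2\pi i}\oint_{\mathcal J}\frac{\varphi(\xi)^k}{\xi-z}\,d\xi .
$$

The last integral is $O(s^k)$ at a fixed positive distance from $\mathcal J$. So $|h|\le C_s$ near the outer circle, and hence on the whole disc. Moreover $|h|\le C_ss^k$ on a fixed neighborhood of $\mathcal S$, and $|h(1/\lambda)|\ge s_0^k/2$ for large $k$.

Take $k=\lceil\log n/(2\log(1/s))\rceil$. Then $\|h\|_r^2+\alpha^{-1}\sum_jm_j|h(\tau_j)|^2\le n^{o(1)}$. Taking the real or the imaginary parts of the Taylor coefficients of $h$ gives $K(\lambda)\ge n^{-\log s_0/\log s-o(1)}$. Let $s\downarrow\nu$.

(b) Let $n_j$ be the number of ordered pairs at distance $j$. Let $\pi$ be monic of degree $j-1$. At a pair at distance $j$, the entry of $(W-I)\pi(W)$ equals that of $W^j$, which is at least $d^{-j}$. Since $W\iota=\iota$,

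$$
\|(W-I)\pi(W)\|_F^2\le4\sum_im_i\pi(\tau_i)^2 .
$$

Hence

$$
\Delta_{j-1}^2\ge n_jd^{-2j}/4. \tag{11}
$$

A ball of radius $j-1$ has fewer than $d^j$ members. By connectedness, $n_j\ge n$ whenever $d^j\le n$. With $k=\lfloor\log n/(2\log((R+1)d))\rfloor$, Lemma 4 gives $\bar N\ge k-8\alpha$.

(c) Suppose that $\tau_j^2\le C_0/d$ for all $j$. Then $\Delta_k^2\le n(C_0/d)^k$. Lemma 4 with $k=\lceil\log n/\log((R-1)^2d/C_0)\rceil$ gives $\bar N\le k+O(1)$.

The reverse inequality uses the standard spectral expansion bound. For a set $F$ of at most $n/d$ individuals, the vector $W\mathbf 1_F$ has sum $|F|$. Its squared norm is at most $|F|^2/n+C_0|F|/d\le C_1|F|/d$, where $C_1=1+C_0$. By the Cauchy–Schwarz inequality, $F$ has at least $|F|d/C_1$ neighbors.

Apply this to successive balls. If $d\ge2C_1$ and $2d^j\le n$, each ball of radius $j$ has at least $(d/C_1)^j$ members, and at least half of them are at distance $j$ from its center. By (11), $\Delta_{j-1}^2\ge n(C_1d)^{-j}/8$. Lemma 4 with $k=\lfloor\log(n/2)/\log((R+1)^2C_1d)\rfloor$ gives $\bar N\ge k-8\alpha$.

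Thus $\bar N=(1+o(1))\log n/\log d+O(1)$. The claim follows from the expansion of (1),

$$
\log(1/\bar{\mathcal E}(\lambda))=\bar N\log(|\lambda|/r)+O\Big(\sum_jp_j|\tau_j|\Big). \tag{12}
$$

(d) After removal of the fixed effects, a group of size $s+1$ contributes the eigenvalue $-1/s$ with multiplicity $s$. Since $p_j\le1$, the remainder in (12) is $O(1+\log(1+\bar N))$. Put $k^*=\log n/(2\log\log n)$.

The polynomial $\prod_{s\le k}(z+1/s)$ is at most $1/k!$ in absolute value on the spectrum. Hence $\Delta_k^2\le n/(k!)^2$. Lemma 4 with $k=\lceil(1+\epsilon)k^*\rceil$ gives $\bar N\le k+o(1)$.

Conversely, let $\pi$ be monic of degree $j<k$. Its divided difference at $-1,-1/2,\dots,-1/(j+1)$ equals one. Therefore

$$
1\le\sum_{s=1}^{j+1}\binom{j+1}{s}s^j\,|\pi(-1/s)|\le(2k)^k\max_{s\le k}|\pi(-1/s)| .
$$

Take $k=\lfloor(1-\epsilon)k^*\rfloor$. Under the condition on group sizes, $\Delta_j^2\ge n^{1-o(1)}(2k)^{-2k}=n^{\epsilon-o(1)}$ for all $j<k$. Lemma 4 gives $\bar N\ge k-o(1)$. Let $\epsilon\downarrow0$ and use (12). ∎

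**Proof of Proposition 6.** Coverage follows from (8) and Markov's inequality. Any two points $\ell,\ell^\dagger$ of $\mathcal C$ satisfy $|\ell-\ell^\dagger|\,|WY|_\Pi\le2B\sqrt{(1+q)/\eta}$, and the length is at most $2$. The length bound follows from (9) and (10).

For the last claim, use the two models in the proof of Proposition 2(ii). Under the first, a valid interval contains both $\lambda$ and $\lambda^\dagger$ with probability at least $1-2\eta-1/4\ge1/4$. ∎

**Proof of Proposition 7.** Constants may depend on all fixed quantities. Let $s_n\in[r,r+1/n)$ be a grid point, and truncate $\beta$ at degree $k_n$. The omitted part of $J\beta(W)X$ has norm $O(nr^{k_n})=o(1)$. Also $E\|P_nu\|^2\le\sigma^2(k_n+1)$. So, with probability tending to one, $\lambda$ and the truncated series are feasible at $s_n$.

On that event the selected pair $(\tilde\lambda,\tilde b)$ satisfies $\|\tilde b\|_r\le(s_n/r)^{k_n}k_n\le2k_n$ for large $n$. Put

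$$
h=(1-\tilde\lambda z)\beta-(1-\lambda z)\tilde b,\qquad g=h/(1-\lambda z).
$$

Then $\|h\|_r\le Ck_n$ and $h(1/\lambda)=(\lambda-\tilde\lambda)\beta(1/\lambda)/\lambda$. Moreover

$$
J(Y-\tilde\lambda WY-\tilde b(W)X)=Jg(W)X+J(I-\tilde\lambda W)(I-\lambda W)^{-1}u .
$$

Both $P_n(I-\lambda W)^{-1}u$ and $P_nW(I-\lambda W)^{-1}u$ have norm $O_p(k_n^{1/2})$. Feasibility therefore gives $\|P_nJg(W)X\|=O_p(k_n)$.

Since $r<|\lambda|$, the Taylor coefficients of $g$ satisfy $|g_k|\le C\|h\|_r|\lambda|^k$. Hence $\|(I-P_n)Jg(W)X\|\le Ck_nn|\lambda|^{k_n}=o(1)$. As $Jh(W)X=(I-\lambda W)Jg(W)X$, we obtain $[h]=O_p(k_n)$. Finally $|h(1/\lambda)|\le[h]K(\lambda)^{1/2}$, and Lemma 2 applies. ∎

**Proof of Proposition 8.** By entrywise monotonicity, $\|G_s\|\le M$ for $0\le s\le\lambda_1$, and $\|W\|\le M/\lambda_1$.

*Upper bound.* The claim is trivial unless $\delta_n$ is below a small constant, so assume in particular that $\delta_n<1/M$. Then $\|A\|_F=1$. The diagonal of $A$ is zero, because $(G_r)_{ii}\ge1$. Put $S=\langle A,G_{\lambda_0}\rangle$. The definition of $A$ gives

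$$
\delta_nS=1+\langle A,G_r\rangle\ge1. \tag{13}
$$

Since $I-J$ has rank one, $|\langle JA,H\rangle-\langle A,H\rangle|\le\|H\|$ for every matrix $H$.

Before truncation, the estimation error is $T_1/T_2$, where

$$
T_1=(JAX)'(f(X)+u),\qquad T_2=(JAX)'WG_\lambda(f(X)+u).
$$

By Lemma 5 and Assumption 2, both have variance at most $C$. Also $|ET_1|\le B\langle A,G_r\rangle+C$. By (13), $ET_1^2\le C(\delta_nS)^2$.

Entrywise, $WG_\lambda\Xi\ge(B/4)WG_\lambda$. Off the diagonal, $WG_\lambda=G_\lambda/\lambda\ge G_{\lambda_0}$. Hence $ET_2\ge BS/4-C$. For small $\delta_n$, Chebyshev's inequality gives $\Pr(T_2<BS/8)\le C/S^2\le C\delta_n^2$. The mean squared error is therefore at most $C\,ET_1^2/S^2+C\delta_n^2\le C\delta_n^2$.

*Lower bound.* Take $\lambda=\lambda_0$, $\gamma=0$ and $f(X)=\Xi X$ with $\Xi=(B/2)G_r$. For small $\epsilon\le1/4$, put $\delta=2\epsilon(\lambda_0-r)\delta_n$ and $\lambda^\dagger=\lambda_0+\delta\le\lambda_1$. Define, entrywise,

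$$
\Xi^\dagger=\Xi-\min\{\delta WG_{\lambda_0}\Xi,\ \epsilon BG_r\}.
$$

Then $(B/4)G_r\le\Xi^\dagger\le(B/2)G_r$, so both linear models satisfy Assumption 5. Their reduced forms differ by

$$
G_{\lambda^\dagger}\Xi^\dagger-G_{\lambda_0}\Xi=G_{\lambda^\dagger}\big(\delta WG_{\lambda_0}\Xi-\epsilon BG_r\big)_+ .
$$

The resolvent identity gives $WG_{\lambda_0}G_r=(G_{\lambda_0}-G_r)/(\lambda_0-r)$. So the positive part is entrywise at most $\epsilon BA$, and the difference has Frobenius norm at most $\epsilon BM$.

Give both models the reduced-form error $\mathcal N(0,\sigma^2I/(1+\|W\|)^2)$, independent of $X$. This is compatible with Assumption 2. The Kullback–Leibler divergence between the two laws of $(X,Y)$ is at most $C\epsilon^2$. For small $\epsilon$, Le Cam's bound gives mean squared error at least $c\delta_n^2$. ∎
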